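# The Price of the Non-Permutability of β- and δ⁺-Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth showed that a β-step cannot always be moved above a δ⁺-step when the γ-multiplicity is limited to 1. We determine what this non-permutability costs, for cut-free first-order proofs without equality and with multiplicity counted per branch. For every threshold $m$, one permutation can be carried out with multiplicity $2m$, and in general with no less. Giving β-steps priority throughout raises multiplicity 1 to $2^{2^{\Theta(s)}}$ in the worst case over sequents of size $s$, and raises a fixed $m\ge2$ to $2^{2^{m^{\Theta(s)}}}$. The same tight bounds hold for passing from δ⁺⁺-proofs, where β-steps can be moved up freely, to δ⁺-proofs in the best possible order. In number of steps, the worst-case gap between δ⁺⁺ and δ⁺ is doubly exponential.

## 1 Motivation

The liberalized δ⁺-rule of Hähnle and Schmitt [7] allows a γ-step to use a parameter that a δ-step introduces later. Wirth [13] found that an order constraint remains. His main theorem says that β- and δ⁺-steps are not generally permutable. The witness is a proof of the limit theorem for sums, in which an early β-step cannot be repaired with γ-multiplicity 1 and the given instantiation.

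A prover that fails at one threshold will raise it. We therefore ask how far it must be raised, and whether a good order of steps always makes this unnecessary. For the cut-free calculus of §3, the answers are as follows. The entries are worst-case values over sequents of size $s$, with $s$ at least a constant multiple of $m$.

| Given, with multiplicity $m$ | Wanted | Multiplicity needed, $m=1$ | Multiplicity needed, $m\ge2$ |
|---|---|---|---|
| δ⁺-proof | one β-step moved above a δ⁺-step | $2$ | $2m$ |
| δ⁺-proof | δ⁺-proof with priority of β over δ | $2^{2^{\Theta(s)}}$ | $2^{2^{m^{\Theta(s)}}}$ |
| δ⁺⁺-proof | δ⁺-proof in any order | $2^{2^{\Theta(s)}}$ | $2^{2^{m^{\Theta(s)}}}$ |

The first row extends Wirth's theorem to every threshold and makes it sharp. Its lower bound holds even if the earlier instantiations may be changed. The last row shows that no heuristic for ordering steps can remove the problem.

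We present the examples in §4 and discuss them in §5. The bounds are proved in §6, which ends with the theorems. Open problems follow in §7.

## 2 Introduction to Permutations, Strategies, and Deadlocks

We classify steps as α, β, γ, and δ, following Smullyan [12]. The study of their permutability goes back to Kleene [9].

**Permutations.** A β-step copies every pending δ-formula into two branches. The δ⁺-rule gives the copies different parameters, whereas a γ-step above the split may need a single parameter that serves both. This is the obstruction identified in [13].

**Strategies.** A search procedure with fixed priorities may meet this obstruction many times. Each repair replaces a parameter, and so can invalidate the earlier repairs that depended on it.

**Deadlocks.** Two β-formulas may each contain a δ-formula that should be expanded before the other β-formula is split. Then every order meets the obstruction. The δ⁺⁺-rule of Beckert, Hähnle, and Schmitt [4] avoids it, because copies of a δ-formula may share their parameter.

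**Known bounds.** The δ⁺⁺-rule can shorten δ⁺-proofs exponentially [4], and Wirth asks about the true extent of this gap [13, §7.1]. For the corresponding calculi LK⁺⁺ and LK⁺ of Aguilera and Baaz [1], Baaz and Lolić [3] give an elementary translation. Its height is exponential in the number of parameters; see also [2, Theorem 8]. Thus the upper bound on steps in our Theorem 3 is essentially theirs, and our contribution there is the matching lower bound. Buss and Pudlák [6] study the order of quantifier steps for prenex formulas. We know of no earlier tight bounds on the multiplicity caused by the order of β-steps.

**Borrowed techniques.** Our lower bounds are adversary arguments of the kind described in [10]. The formulas of §4.2 are variants of Smullyan's drinker formula, and §4.3 uses Savitch's halving of paths [11]. Grafting a proof onto its own leaves, as in §6.3, is used by Bonichon and Hermant [5]. The termination argument of §6.4 follows the pattern of the ε-substitution method [8].

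## 3 Background Required for the Example Proofs

### 3.1 Rules and Proof Trees

Formulas are first-order, without equality, and in negation normal form. We identify formulas that differ only in the names of bound variables. Conjunction and disjunction associate to the right. A *sequent* is a multiset of closed formulas, read disjunctively. Its *size* is its number of symbol occurrences.

There is an infinite supply of extra constants, called *parameters*, which do not occur in the sequent to be proved. Trees grow downwards by these rules, where $t$ is a ground term and $c$ is a parameter:

$$
\alpha\ \frac{\Delta,\ A\vee B}{\Delta,\ A,\ B}\qquad
\beta\ \frac{\Delta,\ A\wedge B}{\Delta,\ A\quad\mid\quad\Delta,\ B}\qquad
\gamma\ \frac{\Delta,\ \exists x\,A}{\Delta,\ \exists x\,A,\ A\{x\mapsto t\}}\qquad
\delta\ \frac{\Delta,\ \forall y\,A}{\Delta,\ A\{y\mapsto c\}}
$$

The displayed upper formula is *principal*, and the step *inserts* $t$ or $c$. An *axiom* is a sequent containing an atom and its negation. A finite tree is *closed* if all its leaves are axioms. There is no cut and no lemma application.

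A tree has *multiplicity at most $m$* if, on each branch, each occurrence of a γ-formula is principal at most $m$ times. The formula retained by a γ-step counts as the same occurrence. The γ-formulas inside the new instance are new occurrences.

### 3.2 Conditions on δ-Steps

**Definition 1 (δ⁺, δ⁺⁺, β-first).** Write $c\prec d$ if $c$ occurs in the principal formula of a δ-step inserting $d$. A tree in which $\prec$ is acyclic is

- a *δ⁺⁺-tree* if δ-steps inserting the same parameter have the same principal formula;
- a *δ⁺-tree* if no two δ-steps insert the same parameter.

Closed trees of these kinds are *δ⁺⁺-proofs* and *δ⁺-proofs*. A tree is *β-first* if no δ-step is applied to a sequent that has a conjunction among its members.

Let $\mu^{++}(\Gamma)\le\mu^+(\Gamma)\le\mu^\beta(\Gamma)$ be the least multiplicities of a δ⁺⁺-proof, a δ⁺-proof, and a β-first δ⁺-proof of $\Gamma$, respectively.

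The two conditions on parameters are those of [1]. They describe free-variable proofs after instantiation. Take a closed tree built with the reductive rules of [13], with δ⁺ as the only δ-rule, and replace its remaining free γ-variables by a constant. This gives a δ⁺-proof, since $\prec$ is contained in the transitive closure of the variable-condition. Conversely, a δ⁺-proof can be built with new free γ-variables and instantiated at the end. A cycle in the variable-condition would then give a cycle in $\prec$.

Our lower bounds use only the following property of δ-steps:

> **(U)** No two δ-steps insert the same term.

They therefore also hold if δ⁺-steps are mixed with Wirth's non-liberalized δ⁻-steps, or if each δ-step inserts a Skolem term with a new head symbol.

## 4 The Example Proofs

### 4.1 One Permutation

**Definition 2 (Permutation).** A *critical pair* in a δ⁺-proof $T$ consists of a δ-step at a node $\Delta$ and an immediately following β-step whose principal occurrence is already in $\Delta$. A *permutation* of the pair is a δ⁺-proof that differs from $T$ only below $\Delta$ and applies that β-step to $\Delta$. A *loose permutation* may also change the terms inserted by the γ-steps that it keeps from $T$.

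Permutability at threshold $m$, in the sense of [13, §6.2], asks for a permutation whose multiplicity is again at most $m$.

Fix $m\ge1$, and write $p_i(t)$ for $P(f^i(g(t)))$. Let $\Gamma_m$ consist of

$$
\begin{aligned}
F_1&=\exists z\,\big(\neg p_0(z)\vee\dots\vee\neg p_{m-1}(z)\big),\\
F_2&=\exists x\,\big(P(x)\wedge P(f(x))\wedge\dots\wedge P(f^{m-1}(x))\wedge\neg P(f^m(x))\big),\\
F_3&=\exists w\,\Big(p_{2m-1}(w)\wedge\big(\forall y\,\neg Q(y)\vee(Q(w)\wedge Q(w))\big)\Big).
\end{aligned}
$$

We build a proof $T_m$. First instantiate $F_1$ with a parameter $c$ and apply all α-steps. For $j=0,\dots,m-1$ in turn, instantiate $F_2$ with $f^j(g(c))$ and split the instance completely. Its first $m$ conjuncts give axioms, and the remaining branch receives $\neg p_{m+j}(c)$.

Now instantiate $F_3$ with $c$ and split the instance. The left child is an axiom. An α-step at the right child gives

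$$\Delta:\qquad \forall y\,\neg Q(y),\quad Q(c)\wedge Q(c),\quad\dots$$

A δ-step inserting $c$, followed by the β-step, closes the tree. Thus $T_m$ is a δ⁺-proof of multiplicity $m$ with a critical pair at $\Delta$.

**Lemma 1.** *Every loose permutation of this pair has multiplicity at least $2m$.*

The proof is in §6.1.

### 4.2 Two Locks

To repeat the obstruction, we give it an argument $u$ on which its parameters depend. The first *lock* is

$$K_1(u,x,x')=\forall y\,\neg Q(u,y)\ \vee\ \big(Q(u,x)\wedge Q(u,x)\big).$$

It ignores $x'$. The second lock is $K_2(u,x,x')=B\vee B'$, where

$$
\begin{aligned}
B&=A\wedge(A\wedge D), & B'&=A'\wedge(A'\wedge D'),\\
A&=R(u)\vee Q'(u,x'), & A'&=\neg R(u)\vee Q(u,x),\\
D&=S(u)\vee\forall y\,\neg Q(u,y), & D'&=\neg S(u)\vee\forall y\,\neg Q'(u,y).
\end{aligned}
$$

Let $c,c'$ be different parameters not occurring in the ground term $r$. A sequent containing $K_1(r,c,c')$ is closed by an α-step, a δ-step inserting $c$, and a β-step.

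A sequent containing $K_2(r,c,c')$ is closed by decomposing this formula completely, inserting $c$ for $\forall y\,\neg Q(r,y)$ and $c'$ for $\forall y\,\neg Q'(r,y)$. Each branch passes through one of the pairs $(A,A')$, $(A,D')$, $(D,A')$, $(D,D')$. These close on $R$, $Q'$, $Q$, and $S$, respectively. If $B$ is decomposed first, however, $c'$ is inserted on three branches, which δ⁺⁺ permits and δ⁺ does not.

### 4.3 A Ladder

We next construct a short formula that reaches one of very many locks on each branch. Fix $m,n\ge1$, and put

$$h=\begin{cases}n&\text{if }m=1,\\ m^n-1&\text{if }m\ge2,\end{cases}\qquad\qquad N=2^h.$$

We use a constant $a$, a ternary function symbol $\mathsf{cons}$, and different ground terms $\ell_0,\dots,\ell_h$. Abbreviate $W(X,\ell_k,u,v)$ by $W_k(X,u,v)$. Its intended meaning is that $v$ can be reached from $u$ in $2^k$ moves. Put

$$\mathrm{Step}(X,l,l')=\exists u\,\exists v\,\exists w\,\big(\neg W(X,l',u,w)\wedge W(X,l,u,v)\wedge W(X,l,v,w)\big).$$

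For $m=1$, the $\ell_k$ are constants, and the *ladder* is

$$H(X)=W_h(X,a,X)\ \vee\ \bigvee_{k<h}\mathrm{Step}(X,\ell_k,\ell_{k+1}).$$

For $m\ge2$, take the digits $0,\dots,m-1$ as constants. Let $\ell_k=\mathsf{num}(b_1,\dots,b_n)$, where $k=\sum_i b_im^{i-1}$. The *addition facts* are the $2m$ atoms $\mathrm{Add}(b,e,b',e')$ with digits $b,b'$, carries $e,e'\in\{0,1\}$, and $b+e=b'+me'$. With $e_0=1$ and $e_n=0$, the ladder is

$$
\begin{aligned}
H(X)={}&W_h(X,a,X)\ \vee\bigvee_{F\text{ addition fact}}\neg F\\
&\vee\ \exists b_1\dots\exists b_n\,\exists b'_1\dots\exists b'_n\,\exists e_1\dots\exists e_{n-1}\\
&\qquad\Big(\bigwedge_{i=1}^n\mathrm{Add}(b_i,e_{i-1},b'_i,e_i)\ \wedge\ \mathrm{Step}\big(X,\mathsf{num}(\bar b),\mathsf{num}(\bar b')\big)\Big).
\end{aligned}
$$

The carries can be chosen to make all $n$ Add-conjuncts addition facts exactly when $\mathsf{num}(\bar b)=\ell_k$ and $\mathsf{num}(\bar b')=\ell_{k+1}$ for some $k<h$.

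Finally, for $j\in\{1,2\}$ let

$$M_j(X)=H(X)\ \vee\ \exists u\,\exists x\,\exists x'\,\big(\neg W_0(X,u,\mathsf{cons}(u,x,x'))\wedge K_j(u,x,x')\big),$$

$$\Phi_j=\exists X\,M_j(X),\qquad\qquad\Psi=\exists X\,\big(M_2(X)\wedge M_2(X)\big).$$

These formulas have size $O(m+n)$.

### 4.4 The Short Proofs

**Lemma 2.** *We have $\mu^+(\Phi_1)\le m$ and $\mu^{++}(\Phi_2)\le m$. For $m=1$, the formula $\Psi$ has a δ⁺⁺-proof with $O(N)$ steps.*

*Proof.* Take different parameters $c_i,c'_i$ for $1\le i\le N$. Put $r_0=a$, $r_i=\mathsf{cons}(r_{i-1},c_i,c'_i)$, and $t=r_N$. Instantiate $X$ with $t$ and apply all α-steps. If $m\ge2$, also instantiate $b_1,\dots,b_n$ with digits in all possible ways. This uses each of the γ-occurrences concerned $m$ times.

The sequent now contains $W_h(t,r_0,r_N)$. Suppose that a branch has received $W_{k+1}(t,r_i,r_{i+2^{k+1}})$. For $m=1$, the formula $\mathrm{Step}(t,\ell_k,\ell_{k+1})$ is present. For $m\ge2$, we obtain it from the instance with the digits of $k$, by inserting the digits of $k+1$ and the carries. The Add-conjuncts split off as axioms.

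Instantiate this Step-formula with $r_i$, $r_{i+2^k}$, $r_{i+2^{k+1}}$ and split it. One child is an axiom. The other two receive

$$W_k(t,r_i,r_{i+2^k})\qquad\text{and}\qquad W_k(t,r_{i+2^k},r_{i+2^{k+1}}).$$

Each $k$ is used once per branch. We end with $N$ open branches, the $i$-th of which contains $W_0(t,r_{i-1},r_i)$. On that branch, instantiate the last disjunct of $M_j(t)$ with $r_{i-1},c_i,c'_i$ and split it. The left child is an axiom. Close the right child as in §4.2.

The principal formulas of the δ-steps inserting $c_i$ or $c'_i$ contain only parameters of smaller index, so $\prec$ is acyclic. For $K_1$, no parameter is inserted by two δ-steps. For $K_2$, δ-steps with the same parameter have the same principal formula.

For $m=1$, there are $O(N)$ steps in all. For $\Psi$, split $M_2(t)\wedge M_2(t)$ and use the same proof on both sides. ∎

### 4.5 The Long Proofs

**Lemma 3.**

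1. *Every β-first δ⁺-proof of $\Phi_1$ has multiplicity at least $2^N$.*
2. *Every δ⁺-proof of $\Phi_2$ has multiplicity at least $2^N$.*
3. *Every δ⁺-proof of $\Psi$ has at least $2^{2^N}$ leaves.*

The proof is in §6.2.

## 5 Discussion

### 5.1 With δ⁺⁺, Early β-Steps Cost No Multiplicity

The following inversion argument is standard. It shows that the cost of the β-first strategy in multiplicity comes entirely from the ban on sharing parameters.

**Lemma 4.** *A δ⁺⁺-proof of multiplicity at most $m$ can be turned into a β-first δ⁺⁺-proof of the same sequent with multiplicity at most $m$.*

*Proof.* A closed tree for $\Delta,B_1\wedge B_2$ gives a closed tree for $\Delta,B_i$ of no greater height. To obtain it, replace the occurrence by $B_i$, and keep only the $i$-th subtree at each β-step on it.

Now use induction on the height and, secondarily, on the number of connectives and quantifiers in the root. Leave axioms unchanged. If the root has a conjunction among its members, split it and treat the two trees just described. Otherwise keep the first step and treat its subtree.

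The γ-steps on each new branch come from one old branch. Each new δ-step copies an old one, with the same principal formula and parameter. ∎

### 5.2 Why Repairs Accumulate

The following picture motivates §6.2. An instance of $X$ proposes parameters for $N$ locks. If a branch refuses the parameters of the $i$-th lock, it can be made to yield better ones. Adopting them changes the argument $u$ of every later lock, so the work on those locks is lost. An adversary who always refuses as late in the list as possible makes the prover run through an $N$-bit counter.

The argument $X$ in the $W$-atoms ensures that nothing derived in the ladder for one proposal helps with another.

## 6 Proof of the Bounds

### 6.1 Proof of Lemma 1

Consider a loose permutation. Above $\Delta$, let $F_1$ be instantiated with $r$, let $F_2$ be instantiated with $t_0,\dots,t_{m-1}$, and let $F_3$ be instantiated with $r'$.

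The leaves that are not below $\Delta$ must still be axioms, and each has exactly one positive literal. At the leaf for the first conjunct of the instance with $t_j$, the literal $P(t_j)$ must be some $p_i(r)$ with $i<m$, or some $P(f^m(t_i))$ with $i<j$. By induction, each $t_j$ has the form $f^i(g(r))$. The leaf for $p_{2m-1}(r')$ then gives $r'=r$.

By (U), one child of the β-step at $\Delta$ has no δ-step inserting $r$ in its subtree. We follow a branch down from this child.

For a ground term $t\ne r$, let $J(t)$ be the set of $j\in\{0,\dots,m-1\}$ such that $F_2$ has not yet been instantiated with $f^j(g(t))$ on the branch. Initially, every $J(t)$ has $m$ elements. We stop when some $J(t)$ becomes empty. At that point $F_2$ has been used at least $2m$ times, so it suffices to show that we do stop.

Put $k(t)=\max J(t)$. We maintain a Herbrand structure with these properties:

1. All formulas of the current sequent other than $F_1,F_2,F_3$ are false.
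2. The only false $Q$-atom is $Q(r)$. Every false $P$-atom has the form $p_{m+j}(t)$ with $t\ne r$ and $k(t)\le j<m$.
3. For each $t\neq r$, the atoms $p_{m+k(t)}(t)$ and $p_{2m-1}(t)$ are false.

Initially, let exactly $Q(r)$ and the atoms $p_{2m-1}(t)$ with $t\ne r$ be false. The three properties then hold.

An α-step preserves them, and at a β-step we choose a false conjunct. A δ-step adds $\neg Q(c)$ with $c\ne r$, which is false. Every instance of $F_1$ is false by property 2. An instance of $F_3$ with $t\ne r$ has a false first conjunct, and the instance with $r$ has a false second conjunct.

It remains to consider an instance of $F_2$. Unless its term is $f^j(g(t))$ with $t\ne r$ and $k(t)\le j<m$, its last conjunct is false by property 2. Two cases are left.

- **$j>k(t)$.** Then $j\le m+k(t)\le j+m-1$, so the false atom $p_{m+k(t)}(t)$ is one of the conjuncts.
- **$j=k(t)$.** If we do not stop, $k(t)$ drops to some $k'<j$. Make $p_{m+k'}(t)$ false. This falsifies the new instance as in the first case. Among the instances of $F_1,F_2,F_3$, only that of $F_2$ with $f^{k'}(g(t))$ contains this atom negatively, and that instance has not been made. Hence the other formulas stay false.

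Property 1 excludes axioms. Since the tree is finite and closed, we must stop. ∎

### 6.2 Proof of Lemma 3

We first treat parts 1 and 2 together. Given a proof, we follow a branch from the root, with a rule for stopping. We show that stopping requires $2^N$ instances of the root formula, and that no axiom is met before we stop.

**Marking lists.** The term $a$ is a *list* of length 0. If $r$ is a list of length $i$ and $q,q'$ are ground terms, then $\mathsf{cons}(r,q,q')$ is a list of length $i+1$ with *parent* $r$. Different lists with the same parent are *siblings*. A list $t$ of length $N$ has *prefixes* $t_0=a,t_1,\dots,t_N=t$, each the parent of the next.

A term $t$ is *presented* when the root formula is instantiated with it for the first time on the branch. If $t$ is not a list of length $N$, leave $e(t)$ undefined. Otherwise take the greatest $i\in\{1,\dots,N\}$ such that $t_i$ has no marked sibling. Mark $t_i$, if it is not yet marked, and put $e(t)=t_i$. If there is no such $i$, *stop*.

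Marks are never removed, and no two siblings are ever marked.

**Stopping requires $2^N$ presentations.** We prove the following claim by downward induction on $j=N,\dots,0$.

> Suppose that, when a list $t$ of length $N$ is presented, each of $t_{j+1},\dots,t_N$ has a marked sibling. Then at least $2^{N-j}$ of the lists of length $N$ presented so far, including $t$, have the prefix $t_j$.

For $j=N$, the list $t$ itself suffices. Let $j<N$. By the induction hypothesis, at least $2^{N-j-1}$ presented lists have the prefix $t_{j+1}$.

The marked sibling of $t_{j+1}$ is $e(t')=t'_{j+1}$ for some earlier $t'$. As the greatest possible index was chosen for $t'$, each of $t'_{j+2},\dots,t'_N$ then had a marked sibling. So at least $2^{N-j-1}$ presented lists have the prefix $t'_{j+1}$. The two sets of lists are disjoint, and all their members have the prefix $t_j$. This proves the claim.

Stopping is the case $j=0$.

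**A structure for each presented term.** For ground terms $r,r'$, write $r\to_t r'$ if $r'=\mathsf{cons}(r,q,q')$ for some $q,q'$, and $r'\ne e(t)$. The last condition is void when $e(t)$ is undefined.

Let $\mathfrak A_t$ be the Herbrand structure whose true atoms are the addition facts and those $W_k(t,r,r')$ for which there is a $\to_t$-path of exactly $2^k$ edges from $r$ to $r'$.

There is no $\to_t$-path of $N$ edges from $a$ to $t$. Indeed, such a path would make $t$ a list of length $N$, and would have to enter its prefix $e(t)$. Hence $W_h(t,a,t)$ is false in $\mathfrak A_t$. Every $\mathrm{Step}(t,\ell_k,\ell_{k+1})$ is false, because paths can be concatenated. For $m\ge2$, the Add-conjuncts can all be true only for such a pair $\ell_k,\ell_{k+1}$. Thus $H(t)$ is false in $\mathfrak A_t$.

**Choices outside the locks.** At a β-step on a descendant of $H(t)$, choose a conjunct that is false in $\mathfrak A_t$. Since $H(t)$ has no universal quantifier, all its descendants on the branch are false in $\mathfrak A_t$.

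At a β-step on

$$\neg W_0(t,r,\mathsf{cons}(r,q,q'))\wedge K_j(r,q,q'),$$

choose the lock if $\mathsf{cons}(r,q,q')=e(t)$. Otherwise choose the literal, which is then false in $\mathfrak A_t$.

Every $W$-literal on the branch with first argument $t$ is therefore false in $\mathfrak A_t$. Every Add-literal on the branch is false in all the structures, since they agree on Add. So these literals never form an axiom.

Moreover, a lock $K_j(r,q,q')$ enters the branch only if $\mathsf{cons}(r,q,q')$ is marked. For each $r$, all locks on the branch with first argument $r$ thus have the same $q,q'$. All literals descending from them have first argument $r$, so we can treat each $r$ separately.

**Choices in $K_1$.** At the first β-step on $Q(r,q)\wedge Q(r,q)$, choose a child whose subtree has no δ-step inserting $q$. Such a child exists by (U). At later β-steps on this formula, choose either child.

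Each occurrence of $\forall y\,\neg Q(r,y)$ enters the sequent together with an occurrence of that conjunction. As the proof is β-first, any δ-step on it lies in the chosen subtree. The only possible literals are thus $Q(r,q)$ and $\neg Q(r,c)$ with $c\ne q$.

**Choices in $K_2$.** Here we assume nothing about the order of steps. The first β-step on a descendant of a lock with first argument $r$ is applied to $B$ or to $B'$.

Suppose it is applied to $B$. By (U), we can choose a child whose subtree has no δ-step inserting $q'$. This child receives $A$ or $A\wedge D$. At all later β-steps for this $r$, choose $A$ in $B$ and in $A\wedge D$, and choose the right conjunct in $B'$ and in $A'\wedge D'$.

Neither $D$ nor $A'$ ever becomes a member of the sequent. The only possible literals are

$$R(r),\qquad Q'(r,q'),\qquad\neg S(r),\qquad\neg Q'(r,c)\ \text{ with }c\ne q'.$$

If the first step is applied to $B'$, proceed symmetrically and avoid the δ-step inserting $q$. The only possible literals are then $\neg R(r)$, $Q(r,q)$, $S(r)$, and $\neg Q(r,c)$ with $c\ne q$.

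In no case do we meet an axiom. Since the proof is finite and closed, we must stop. By the claim, the root formula has then been instantiated at least $2^N$ times. This proves parts 1 and 2.

**Part 3.** For $\Psi$, let $t$ be presented at the first β-step on $M_2(t)\wedge M_2(t)$ on the branch. The argument above works whichever child is taken at such a step. Fix all other free choices, for instance by preferring the left child.

Every resulting branch reaches at least $2^N$ presentations. The choices at the first $2^N$ of them lead to $2^{2^N}$ different nodes, none of which lies below another. Each has a leaf in its subtree. ∎

### 6.3 Starting Over Once

**Lemma 5.** *Suppose that $\Gamma$ has a δ⁺-proof $T$ of multiplicity at most $m$. Then every δ⁺-tree $U$ with root $\Gamma$ and multiplicity at most $k$ can be extended, at its open leaves, to a δ⁺-proof of multiplicity at most $k+m$.*

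*Proof.* Each formula occurrence in a tree stems from a subformula position of $\Gamma$. Call a position *outer* if it is not in the scope of an existential quantifier. On any branch, an outer position gives rise to at most one occurrence.

Fix an open leaf $b$ of $U$. Call an outer position *used* if an α-, β-, or δ-step is applied to it on the branch to $b$.

Take a copy of $T$ in which all parameters are renamed to new ones. For each δ-step of the copy at a used position, replace its parameter throughout the copy by the parameter inserted at that position above $b$. This replacement is well defined by (U). The result is a closed tree $T'$.

Replay $T'$ below $b$ as follows. Skip every step at a used position, and at a skipped β-step follow only the side taken above $b$. Carry out all other steps.

The following invariant holds. Each occurrence in the current sequent of $T'$ either is present in the current sequent below $b$, or is at a used position and equals the formula decomposed there above $b$. This is true at the root. A step that is carried out preserves it. A skipped step produces the same side formulas as the corresponding step above $b$, and each of these is at a used position or is still present. Literals are never at used positions, so all leaves of the replay are axioms.

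Do this at every open leaf, with disjoint sets of new parameters. The δ-steps that are carried out insert different new parameters. Every added pair of $\prec$ ends in a new parameter. Pairs between new parameters stay within one copy and come from pairs of $T$. Hence the result is a δ⁺-proof.

On a branch, an outer γ-occurrence is principal at most $k$ times in $U$ and at most $m$ times in the replay. Every other γ-occurrence is principal in at most one of the two parts. ∎

### 6.4 Starting Over Repeatedly

**Lemma 6.** *If $\Gamma$ has a δ⁺⁺-proof $T$ with at most $L$ steps, then it has a β-first δ⁺-proof with at most $L\,2^L$ γ-steps on each branch.*¹

*Proof.* List the parameters inserted by δ-steps of $T$ as $c_1,\dots,c_d$, in an order extending $\prec$. Then $d\le L$. Let $D_i$ be the principal formula belonging to $c_i$. It contains no $c_j$ with $j\ge i$.

We grow a new tree from $\Gamma$. Each of its δ-steps inserts a parameter that occurs neither in $T$ nor in the tree built so far. It is therefore a δ⁺-tree.

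A branch of the new tree determines a substitution $\theta$ on $c_1,\dots,c_d$, by recursion on $i$. If some δ-step on the branch has principal formula $D_i\theta$, call $i$ *active* and let $\theta(c_i)$ be the parameter of the first such step. Otherwise let $\theta(c_i)=c_i$.

A *round* starts at a leaf and keeps the substitution $\theta$ of that leaf fixed. It applies the following steps as long as possible, with priority in the order given:

1. β-steps;
2. α-steps and δ-steps;
3. for a γ-step of $T$ with principal formula $C$ and term $t$, the γ-step on $C\theta$ with term $t\theta$, provided that $C\theta$ is present and this instance has not yet been made on the branch.

A round has at most $L$ γ-steps on each branch. The other steps decrease the number of connectives and quantifiers, so the round terminates. The priorities make the tree β-first.

Consider a leaf at the end of a round. Let $\theta'$ be its substitution, and let $\mathcal B$ be the set of all formulas that are members of a sequent on its branch. Every α-, β-, or δ-formula in $\mathcal B$ has been decomposed on the branch. Every literal or γ-formula in $\mathcal B$ is present at the leaf.

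*If $\theta'=\theta$, the leaf is an axiom.* To see this, walk down $T$, maintaining $F\theta\in\mathcal B$ for each member $F$ of the current sequent. This holds at the root, which has no parameters. It is preserved at α-steps, and at β-steps by a suitable choice of child. It is preserved at γ-steps because the round has ended. At a δ-step inserting $c_i$, the formula $D_i\theta=D_i\theta'$ has been decomposed on the branch, and its first decomposition inserted $\theta'(c_i)=\theta(c_i)$. So the condition is preserved here too. We reach an axiom of $T$, and the $\theta$-instances of its complementary literals are present at our leaf.

*If $\theta'\ne\theta$, we start another round.* Let $i$ be least with $\theta'(c_i)\ne\theta(c_i)$. Then $D_i\theta'=D_i\theta$. Had $i$ been active before the round, its value would not have changed. So $i$ has turned from inactive to active. The indices $j<i$ keep their status, since $j$ is active exactly when its value differs from $c_j$.

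Thus the vector in $\{0,1\}^d$ that records the active indices increases lexicographically. A branch therefore passes through at most $2^d\le2^L$ rounds and ends in an axiom. ∎

### 6.5 The Theorems

All three theorems refer to the cut-free calculus and the multiplicity defined in §3.

**Theorem 1 (One permutation).** *Let $m\ge1$. In a δ⁺-proof of multiplicity at most $m$, every critical pair has a permutation of multiplicity at most $2m$. For no $m$ can this bound be lowered, even if loose permutations are allowed.*

*Proof.* Delete everything below $\Delta$, apply the β-step, and use Lemma 5 with $k=m$. The lower bound is Lemma 1. ∎

**Corollary.** *For every $m\ge1$, there are a β-step and a δ⁺-step that are not permutable at threshold $m$.*

The case $m=1$ gives the non-permutability shown in [13].

For the other two rows of the table in §1, take maxima over sequents $\Gamma$ of size at most $s$:

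$$
\begin{aligned}
\mathrm{Strat}_m(s)&=\max\{\mu^\beta(\Gamma):\mu^+(\Gamma)\le m\},\\
\mathrm{Dead}_m(s)&=\max\{\mu^+(\Gamma):\mu^{++}(\Gamma)\le m\}.
\end{aligned}
$$

**Theorem 2 (Strategies and deadlocks).** *There are absolute constants $\varepsilon>0$ and $C$ such that, for all $m\ge1$ and $s\ge Cm$, both $\mathrm{Strat}_m(s)$ and $\mathrm{Dead}_m(s)$ lie*

- *between $2^{2^{\varepsilon s}}$ and $2^{2^{s+1}}$ if $m=1$;*
- *between $2^{2^{m^{\varepsilon s}}}$ and $2^{2^{m^{2s}}}$ if $m\ge2$.*

*Proof.* For the upper bounds, take a δ⁺⁺-proof of $\Gamma$ with multiplicity at most $m$. On a fixed branch, a step is determined by the position of its principal formula in $\Gamma$, together with an instance number in $\{1,\dots,m\}$ for each existential quantifier at or above that position. A branch thus has at most $sm^s$ steps, and the proof has $L<2^{sm^s}$ steps. By Lemma 6,

$$\mu^+(\Gamma)\le\mu^\beta(\Gamma)\le L\,2^L\le2^{2L}\le2^{2^{sm^s+1}}.$$

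This bounds both functions, because every δ⁺-proof is a δ⁺⁺-proof. For $m\ge2$, we have $sm^s+1\le m^{2s}$.

For the lower bounds, choose an integer $C_0$ such that $\Phi_1$ and $\Phi_2$ have size at most $C_0(m+n)$. Let $C=4C_0$ and $n=\lfloor s/C_0\rfloor-m$. Then both formulas have size at most $s$, and $n\ge s/(2C_0)\ge2$.

By Lemmas 2 and 3, both functions are at least $2^N=2^{2^h}$. Here $h=n$ for $m=1$, and $h=m^n-1\ge m^{n/2}$ for $m\ge2$. Take $\varepsilon=1/(4C_0)$. ∎

**Theorem 3 (Number of steps).** *Among the sequents of size at most $L$ that have a δ⁺⁺-proof with at most $L$ steps, the greatest number of steps needed by a shortest δ⁺-proof is $2^{2^{\Theta(L)}}$.*

*Proof.* Take the proof given by Lemma 6. A γ-step adds fewer than $L$ connectives and quantifiers to the sequent, and every other step removes at least one. Each branch therefore has at most $L(1+L2^L)$ steps. The whole proof has at most $2^{L(1+L2^L)}$ steps.

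For the lower bound, take $\Psi$ with $m=1$. It has size $O(n)$ and, by Lemma 2, a δ⁺⁺-proof with $O(2^n)$ steps. For large $L$, we can choose $n$ so that both quantities are at most $L$ and $N=2^n=\Omega(L)$. By Lemma 3, every δ⁺-proof of $\Psi$ has at least $2^{2^N}-1$ steps. ∎

## 7 Conclusion

One misplaced β-step at most doubles the multiplicity. Repeated conflicts between β- and δ⁺-steps can raise it doubly or triply exponentially in the size of the sequent, and for some sequents every order of steps pays this price. Several questions remain.

### 7.1 Without Function Symbols?

Our examples store many parameters in one list, and their signature grows with $n$. What are the bounds of Theorem 2 for function-free sequents, or over a fixed finite signature?

### 7.2 Can Deadlocks Be Recognized?

Given a δ⁺⁺-proof, how hard is it to decide whether its root has a δ⁺-proof of the same multiplicity? A useful syntactic condition guaranteeing this would show when ordering heuristics can succeed.

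### 7.3 Which Lemmas Help?

Our lower bounds exclude cut and lemma application. It would be useful for interactive provers to know the weakest kind of lemma that removes the cost of nested locks.

## Notes

¹ The trees constructed for Lemma 6 even satisfy the ordinary eigenvariable condition. In this respect the lemma conflicts with the non-elementary speed-ups over that condition stated in [1, Theorem 2.6] and quoted in [13, §7.1]. The non-liberalized rule is not our subject, and our proofs use neither statement.
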